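\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\ab}{ab}

\begin{document}

\title{The Least Rank of Multi-Dimensional Scaling on Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetry can make a very large metric space cheap to describe. A familiar instance is binary data with the Hamming distance, where multi-dimensional scaling (MDS) reproduces all distances among the $2^k$ strings exactly with $k(k+1)/2$ coordinates.

It is natural to ask whether some other group, or some other way of counting distance, compresses better. We show that the Hamming rate is optimal. For every finite group $G$ and every integer-valued bi-invariant metric, MDS has at least $c\log^2|G|$ nonzero eigenvalues, where $c>0$ depends only on the smallest nonzero distance. For integer-valued left-invariant metrics, which include all word metrics, the same bound holds up to a factor $(\log\log|G|)^2$.
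\end{abstract}

\section{Introduction}

Rankings, binary strings and many other kinds of data take their values in a finite group, and representation theory has long been used to analyze them \cite{Dia88}. The distances placed on such data usually count something, such as mismatches, inversions or elementary moves. They are therefore integers, and the smallest is typically $1$ or $2$.

Blumstein and Kvinge \cite{BK} described the output of multi-dimensional scaling (MDS) for a bi-invariant metric in terms of characters. They found that the MDS matrix can have very low rank. For the Hamming distance on $C_2^k$ the rank is $k+\binom k2$, which is of order $\log^2|G|$. They left open how the savings depend on the group and the metric. We determine, up to a constant factor, how small the rank can be.

Classical arguments give lower bounds that are at best linear in $\log|G|$. If the rank is $r$, then $G$ acts faithfully on a rational space of dimension $r+1$, so $\log|G|=O(r\log 2r)$ by Minkowski's bound \cite{Min}. The polynomial method for sets with $\Delta$ distances \cite{Blo} gives $|G|\le\binom{r+1+\Delta}{\Delta}$, which is again a linear bound when $\Delta$ is of order $\log|G|$. More recent work treats the rank of unsquared distance matrices of graphs \cite{DGMP}, the signature of MDS on infinite spaces \cite{KMS}, and the worst-case dimension of approximate pseudo-Euclidean embeddings \cite{MBV}. We know of no earlier superlinear bound valid for all word metrics.

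Two earlier ideas are central to the proof. The first is the observation of Erd\H{o}s \cite{Erd} that the points at integer distance from two fixed points lie on a bounded number of hyperbolas. The second concerns $\pm1$-valued functions on $C_2^k$ with $R$ nonzero Fourier coefficients. Tsang, Wong, Xie and Zhang \cite{TWXZ} proved that such a function is constant on an affine subspace of codimension $O(\sqrt R)$. Mande and Sanyal \cite{MS} reproved this by sampling frequencies at random so that they ``fold'' onto one another. We extend their sampling argument from the equation $f^2=1$ to monic equations of any degree, and from $C_2^k$ to all finite abelian groups.

Our contributions are:
\begin{itemize}
\item A lower bound of the optimal order $\log^2|G|$ on the rank of MDS for integer-valued bi-invariant metrics on all finite groups, and a nearly optimal bound for left-invariant metrics (Theorem \ref{thm-main}).
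\item A structure theorem for Fourier-sparse roots of monic equations with Fourier-sparse coefficients (Theorem \ref{thm-monic}).
\end{itemize}

Section \ref{sect-mds} recalls MDS, and Section \ref{sect-groups} states the main theorem. Section \ref{sect-proof} proves it, first for abelian groups and then in general. Examples showing sharpness are in Section \ref{sect-examples}, and Section \ref{sect-conclusion} lists what remains open.

\section{Multidimensional Scaling}
\label{sect-mds}

Let $(X,d)$ be a metric space with $N\ge2$ points and distance matrix $\D$. Classical MDS \cite{MKB} diagonalizes
\[
\M:=-\tfrac12\mathbf H(\D\circ\D)\mathbf H,\qquad \mathbf H:=\mathbf I-\tfrac1N\one\one^T,
\]
where $\circ$ is the entrywise product. Each nonzero eigenvalue supplies one coordinate.

Suppose that $p$ eigenvalues are positive and $q$ are negative. Then these coordinates place $X$ in a pseudo-Euclidean space of signature $(p,q)$, with every squared distance reproduced exactly \cite{PPD}. No pseudo-Euclidean space of smaller dimension allows this, since $\M$ is the Gram matrix of any centered configuration with these squared distances. We call $r:=p+q=\operatorname{rank}\M$ the \emph{MDS rank}.

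Logarithms are to base $2$. The letter $C$ denotes a positive constant that may change from line to line.

\section{MDS rank on groups}
\label{sect-groups}

Let $G$ be a nontrivial finite group with identity $e$. A metric $d$ on $G$ is \emph{left-invariant} if $d(xg,xh)=d(g,h)$ for all $x,g,h$, and \emph{bi-invariant} if also $d(gx,hx)=d(g,h)$. For a left-invariant metric put
\[
T(g):=d(e,g)^2 .
\]
The matrix $\D\circ\D$ has entries $T(g^{-1}h)$. Its rows all have the same positive sum, so centering removes exactly one nonzero eigenvalue and
\begin{equation}\label{eq-rank}
\operatorname{rank}(\D\circ\D)=r+1 .
\end{equation}

\subsection{Representations and Frequencies}

If $d$ is bi-invariant, then $T$ is a class function, so $T=\sum_\rho a_\rho\chi_\rho$ is a combination of irreducible characters. We call the nontrivial $\rho$ with $a_\rho\ne0$ the \emph{MDS frequencies}. Each contributes $(\dim\rho)^2$ principal directions \cite{BK}, and so
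\begin{equation}\label{eq-freq}
r=\sum_{\rho\text{ an MDS frequency}}(\dim\rho)^2 .
\end{equation}
For $t\ge1$, let $G_t$ be the common kernel of the MDS frequencies of dimension less than $t$. In particular $G_1=G$.

\begin{theorem}\label{thm-main}
For every integer $\delta\ge1$ there are constants $c,C>0$ with the following property. Let $G$ be a finite group of order at least $3$. Let $d$ be an integer-valued left-invariant metric on $G$ with smallest nonzero distance $\delta$ and MDS rank $r$.
\begin{itemize}
\item[i.] If $d$ is bi-invariant, then
\[
r\ge c\log^2|G| .
\]
\item[ii.] More generally, if $d$ is bi-invariant, then for all $t\ge1$,
\[
\log|G_t|\le C\sqrt{r/t}\,\log^2(2t).
\]
\item[iii.] Without bi-invariance,
\[
r\ge c\left(\frac{\log|G|}{\log\log|G|}\right)^2 .
\]
\end{itemize}
\end{theorem}

Nothing is assumed about the diameter or the number of distinct distances. A word metric has $\delta=1$, so for word metrics the constants are absolute.

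Part ii also constrains the extremal cases. If $r=O(\log^2|G|)$, then for each $\varepsilon>0$ the frequencies of bounded dimension determine a group element up to a subgroup of order at most $|G|^\varepsilon$.

The proof has three steps. (1) A function on an abelian group that has few frequencies, and satisfies a monic equation whose coefficients have few frequencies, is constant on a large subgroup. (2) Integer distances supply such an equation, and this bounds the abelian subgroups of $G$. (3) A representation of dimension $t$ contributes $t^2$ to the rank but only $t$ characters to an abelian subgroup. This surplus pays for the passage from abelian subgroups to $G$. Step (3) uses the classification of finite simple groups.

\section{MDS with integer distances}
\label{sect-proof}

\subsection{Folding frequencies}

Let $A$ be a finite abelian group. For $f:A\to\mathbb C$, let $\spec f$ be the set of characters with nonzero coefficient in the Fourier expansion of $f$. Then $\spec(fg)\subseteq\spec f\cdot\spec g$, and $\spec(f|_B)\subseteq(\spec f)|_B$ for each subgroup $B$.

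The Galois group of the $|A|$th cyclotomic field permutes the characters, and an \emph{orbit} will mean an orbit of this action. If $f$ is rational-valued, then $\spec f$ is a union of orbits. The orbit $L$ of a character of order $o$ has $\varphi(o)\ge\sqrt{o/2}$ elements, all with the same kernel of index $o$.

To \emph{kill} $L$ is to intersect the current subgroup with this kernel. The \emph{cost} of passing to a subgroup is the logarithm of its index. Killing $L$ therefore costs at most
\[
w(L):=2+2\log|L| .
\]

Fix $0\le\theta\le\frac14$ and give each orbit the weight $v(L):=|L|^{1-\theta}$. The parameter $\theta$ will let us discount characters of large order, which are expensive to kill. Since $2+2\log x\le4x^{3/8}$ for $x\ge1$,
\begin{equation}\label{eq-wv}
w(L)\le4\sqrt{v(L)}\le4v(L).
\end{equation}
For a nonempty union of orbits $\Sigma$, put
\[
V=V(\Sigma):=\sum_{L\subseteq\Sigma}v(L),\quad
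E:=\frac1{\sqrt V}\sum_{L\subseteq\Sigma}v(L)w(L).
\]
Note that $E\ge\sqrt V$. Let $\mu$ be the probability measure on $\Sigma$ that spreads mass $v(L)/V$ evenly over each orbit $L$. Every character has mass at most $1/V$. Tuples of characters carry the product measure.

A tuple $(\alpha_1,\dots,\alpha_j)\in\Sigma^j$ is \emph{ambiguous on} a subgroup $B$ if some $(\gamma_1,\dots,\gamma_j)\in\Sigma^j$, not a rearrangement of it, satisfies
\[
\alpha_1\cdots\alpha_j=\gamma_1\cdots\gamma_j\quad\text{on }B.
\]
For $j=1$, this says that the character agrees on $B$ with another member of $\Sigma$. A tuple with an ambiguous entry is itself ambiguous.

The first lemma shortens ambiguous tuples by one entry.

\begin{lemma}\label{lem-shorten}
Let $j\ge2$, $0<\eta\le1$ and $V>8/\eta$. Suppose that the $j$-tuples ambiguous on $B$ have mass at least $\eta$. Then there is a subgroup $\tilde B\le B$ with
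\[
\log[B:\tilde B]\le(8j+2048\eta^{-2})E
\]
on which the ambiguous $(j-1)$-tuples have mass at least $\eta^2/512$.
\end{lemma}

\begin{proof}
If the characters ambiguous on $B$ have mass at least $\eta/2$, take $\tilde B=B$. Assume they do not.

For $a\in\Sigma^{j-1}$, let $N_a$ be the set of $\beta\in\Sigma$ such that $(a,\beta)$ is ambiguous on $B$ but $\beta$ is not. The average of $\mu(N_a)$ is at least $\eta/2$. Hence the set $\mathcal A$ of those $a$ with $\mu(N_a)\ge\eta/4$ has mass at least $\eta/4$.

For each $a\in\mathcal A$ and $\beta\in N_a$, fix a tuple $(\gamma_1,\dots,\gamma_j)$ witnessing the ambiguity, and call its entries the \emph{partners} of $\beta$. Call an orbit $L$ \emph{heavy} for $a$ if the $\beta\in N_a$ with a partner in $L$ have mass greater than $v(L)/\sqrt V$, and \emph{light} otherwise. These masses sum to at most $j$ over all $L$, so the heavy orbits have total weight at most $j\sqrt V$.

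\emph{Case 1: for some $a\in\mathcal A$, the $\beta\in N_a$ whose partners all lie in heavy orbits have mass at least $\eta/8$.} Starting from $B$, kill the heavy orbits and the orbits of the entries of $a$. By \eqref{eq-wv} this costs at most $8j\sqrt V\le8jE$.

All these $\beta$ are trivial on the resulting subgroup $\tilde B$. There are at least two of them, because $1/V<\eta/8$. So each is ambiguous on $\tilde B$, and the ambiguous $(j-1)$-tuples have mass at least $\eta/8$.

\emph{Case 2: for every $a\in\mathcal A$, the $\beta\in N_a$ with a partner in a light orbit have mass at least $\eta/8$.} Draw two independent samples of orbits. Each sample contains each $L\subseteq\Sigma$ independently with probability
\[
p_L:=1-\exp\bigl(-v(L)/\sqrt V\bigr).
\]
Obtain $\tilde B$ from $B$ by killing both samples. The expected cost is at most $2E$.

Fix $a\in\mathcal A$. Assign each $\beta\in N_a$ with a partner in a light orbit to one such orbit, and let $x_L$ be the mass assigned to $L$. Then
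\[
\sum_Lx_L\ge\eta/8,\qquad x_L\le\min\bigl(1,v(L)/\sqrt V\bigr).
\]
Say that $a$ \emph{succeeds} if some $\beta$ is assigned to an orbit of the first sample and itself lies in an orbit of the second.

Let $x$ be the sum of $x_L$ over the first sample. The characters assigned to that sample meet orbits of total weight at least $Vx$. The second sample misses all of those orbits with probability at most $\exp(-\sqrt Vx)$. Averaging over the first sample gives
\[
\Pr[a\text{ fails}]\le\prod_L\Bigl(1-p_L\bigl(1-e^{-\sqrt Vx_L}\bigr)\Bigr).
\]
Since $1-e^{-y}\ge\frac12\min(1,y)$ for $y\ge0$,
\begin{align*}
p_L\bigl(1-e^{-\sqrt Vx_L}\bigr)
&\ge\tfrac14\min\Bigl(1,\tfrac{v(L)}{\sqrt V}\Bigr)\min\bigl(1,\sqrt Vx_L\bigr)\\
&\ge x_L/4 .
\end{align*}
The last step holds because the first minimum is at least $x_L$ and also at least $1/\sqrt V$. Thus $a$ succeeds with probability at least $1-e^{-\eta/32}\ge\eta/64$.

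If $a=(\alpha_1,\dots,\alpha_{j-1})$ succeeds, then some $\beta\in N_a$ and one of its partners, say $\gamma_j$, are trivial on $\tilde B$. Hence
\[
\alpha_1\cdots\alpha_{j-1}=\gamma_1\cdots\gamma_{j-1}\quad\text{on }\tilde B.
\]
If $(\gamma_1,\dots,\gamma_{j-1})$ were a rearrangement of $a$, then $\beta$ and $\gamma_j$ would be distinct characters agreeing on $B$. This is excluded by the definition of $N_a$. So $a$ is ambiguous on $\tilde B$.

The expected mass of the $(j-1)$-tuples ambiguous on $\tilde B$ is therefore at least $\eta^2/256$. So this mass is at least $\eta^2/512$ with probability at least $\eta^2/512$. By Markov's inequality, the cost exceeds $2048\eta^{-2}E$ with probability at most $\eta^2/1024$. Some outcome has both required properties.
\end{proof}

\begin{lemma}\label{lem-fold}
For each $m\ge1$ there is $K=K(m)>1$ with the following property. If $V\ge K$ and the $m$-tuples ambiguous on $A$ have mass at least $\frac12$, then some subgroup $B$ satisfies
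\[
\log[A:B]\le KE,\qquad V(\Sigma|_B)\le(1-1/K)V .
\]
\end{lemma}

\begin{proof}
Put $\eta_m=\frac12$ and $\eta_{j-1}=\eta_j^2/512$, and take $K>8/\eta_1$. Apply Lemma \ref{lem-shorten} for $j=m,\dots,2$. If $K$ is large enough, we reach at cost at most $KE$ a subgroup $B$ on which the ambiguous characters have mass at least $\eta_1$.

Restriction to $B$ commutes with the Galois action. It therefore maps each orbit onto an orbit, with fibers of equal size, and never increases the weight of an orbit. Sort the orbits in $\Sigma$ into classes according to their image.

For a class of two or more orbits, the image has at most half the total weight of the class. For a class consisting of one orbit that contains an ambiguous character, the fibers have size at least $2$, so the weight is multiplied by at most $2^{-3/4}<\frac23$. Classes of these two kinds have total weight at least $\eta_1V$. Hence $V(\Sigma|_B)\le(1-\eta_1/3)V$.
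\end{proof}

\begin{theorem}\label{thm-monic}
Let $A$ be a finite abelian group, let $R\ge1$, and let $f:A\to\mathbb Q$ satisfy $|\spec f|\le R$. Suppose that
\[
f^m+g_1f^{m-1}+\dots+g_m=0
\]
for functions $g_i$ with $|\spec g_i|\le R^{i/2}$. Then $f$ is constant on a subgroup $B$ with $\log[A:B]\le C\sqrt R$, where $C$ depends only on $m$.
\end{theorem}

\begin{proof}
Let $\Sigma=\spec f$ and $s=|\Sigma|$. Let $K_1=\max(K,2m\cdot m!)$, with $K$ from Lemma \ref{lem-fold}. We claim that the lemma applies whenever
\begin{equation}\label{eq-go}
s\ge K_1R^{1/2+m\theta}.
\end{equation}

Every orbit has at most $R$ elements, so $V\ge sR^{-\theta}\ge K$. As $s\ge\sqrt R$, the monic equation gives
\[
|\spec f^m|\le\sum_{i=1}^mR^{i/2}s^{m-i}\le m\sqrt R\,s^{m-1}.
\]
If an $m$-tuple is not ambiguous on $A$, then nothing cancels its product in the expansion of $f^m$, so that product lies in $\spec f^m$. At most $m!$ such tuples have the same product. Their total mass is therefore at most
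\[
m!\cdot m\sqrt R\,s^{m-1}V^{-m}\le m\cdot m!\,R^{1/2+m\theta}/s\le\tfrac12 .
\]
This proves the claim.

The hypotheses of the theorem pass to subgroups, and $s$ never increases under restriction. So we may repeatedly replace $A$ by the subgroup from Lemma \ref{lem-fold}, and restrict $f$ to it, for as long as \eqref{eq-go} holds. We do this in two phases.
\begin{itemize}
\item Take $\theta=1/(4m)$ and continue until $s<K_1R^{3/4}$.
\item Take $\theta=0$ and continue until $s<K_1\sqrt R$.
\end{itemize}

In both phases we have $\sum_Lv(L)w(L)^4\le CR$. In the first this follows from $w(L)^4\le C|L|^\theta$. In the second the sum is at most $K_1R^{3/4}(2+2\log R)^4$. By H\"older's inequality,
\[
E\le V^{-1/2}\,V^{3/4}\,(CR)^{1/4}\le C(RV)^{1/4}.
\]
Within a phase, $V$ starts at no more than $R$ and is multiplied by at most $1-1/K$ at each step. So each phase ends, and its total cost is bounded by a geometric series with sum at most $C\sqrt R$.

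Finally, kill every remaining orbit. By \eqref{eq-wv} this costs at most $4s\le4K_1\sqrt R$, and it makes $f$ constant.
\end{proof}

\subsection{Abelian groups}

Now let $G$, $d$ and $\delta$ be as in Theorem \ref{thm-main}. From here on, constants may depend on $\delta$ and on nothing else. Fix $z\in G$ with $d(e,z)=\delta$, and put $T_z(g):=T(gz)$.

\begin{proposition}\label{prop-abelian}
Let $A\le G$ be abelian. Suppose that $T|_A$ and $T_z|_A$ both lie in the span of a set of $R$ characters that includes the trivial one. Then $\log|A|\le C\sqrt R$.
\end{proposition}

\begin{proof}
Let $f=T_z-T$ on $A$. For each $g$, the integer $j=d(e,gz)-d(e,g)$ satisfies $|j|\le d(g,gz)=\delta$, and $f(g)=2j\,d(e,g)+j^2$. Hence $(f(g)-j^2)^2=4j^2T(g)$. These are the hyperbolas of Erd\H{o}s, and multiplying their equations gives
\[
\prod_{j=0}^{\delta}\bigl((f-j^2)^2-4j^2T\bigr)=0\quad\text{on }A.
\]
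This equation is monic in $f$ of degree $m=2\delta+2$. The coefficient of $f^{m-i}$ is a polynomial in $T$ of degree at most $i/2$, so its spectrum has at most $R^{i/2}$ elements. By Theorem \ref{thm-monic}, $f$ is constant on a subgroup $B$ with $\log[A:B]\le C\sqrt R$.

The constant is $f(e)=\delta^2$. For $g\in B$, the squares $d(e,gz)^2$ and $d(e,g)^2$ therefore differ by $\delta^2>0$, which forces $d(e,g)<\delta^2$. So on $B$ the function
\[
\prod_{i=1}^{\delta^2}(T-i^2)
\]
is a nonzero multiple of the indicator of $e$. Its spectrum consists of all $|B|$ characters of $B$, and also has at most $R^{\delta^2}$ elements. Thus $\log|B|\le\delta^2\log R\le C\sqrt R$.
\end{proof}

For abelian $G$, taking $R=r+1$ already proves Theorem \ref{thm-main}.i.

\subsection{Non-abelian groups}

Say that a representation of a subgroup $P\le G$ \emph{carries the metric} if it contains the trivial representation, and $T|_P$ and $T_z|_P$ are linear combinations of its matrix entries. This property passes to subgroups of $P$. Such a representation is faithful, because any $g$ in its kernel has $T(g)=T(e)=0$.

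For a finite group $X$, let
\[
\ab(X):=\max_{Y\le X}\log[Y:Y'],
\]
where $Y'$ is the commutator subgroup. This quantity does not increase on passing to a quotient of $X$.

\begin{proposition}\label{prop-class2}
Suppose that $P\le G$ has a representation of dimension $R$ that carries the metric. Then every nilpotent subgroup $Q\le P$ of class at most $2$ satisfies $\log|Q|\le C\sqrt R$. Moreover $\ab(P)\le C\sqrt R$.
\end{proposition}

\begin{proof}
List the irreducible constituents $\rho_1,\rho_2,\dots$ of the restriction to $Q$ in order of nondecreasing dimension. Since $Q'$ is central in $Q$, it acts in $\rho_i$ by a scalar character $\lambda_i$.

For $1\le t\le R$, let $Z_t\le Q'$ be the common kernel of the $\lambda_i$ with $\dim\rho_i<t$. At most $R/t$ constituents have dimension $t$ or more. So at most $1+R/t$ distinct characters of $Z_t$ occur, and Proposition \ref{prop-abelian} gives
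\[
\log|Z_t|\le C\sqrt{R/t}.
\]

Select the index $i$ if $\lambda_i$ is nontrivial on the common kernel of $\lambda_1,\dots,\lambda_{i-1}$. Each selection at least halves this kernel, so at most $\log|Z_t|$ selected indices have $\dim\rho_i\ge t$. By faithfulness, the selected $\lambda_i$ have trivial common kernel.

The elements of $Q$ that act as scalars in $\rho_i$ form a normal subgroup with abelian quotient, so its index is $(\dim\rho_i)^2$ \cite[Theorem 2.31]{Isa}. If $x$ acts as a scalar in every selected $\rho_i$, then each commutator $[x,y]$ lies in the kernel of every selected $\lambda_i$, so $x$ is central. Consequently
\begin{align*}
\log[Q:Z(Q)]&\le2\sum_{i\text{ selected}}\log\dim\rho_i\\
&\le2\sum_{0\le k\le\log R}\log|Z_{2^k}|\le C\sqrt R .
\end{align*}
Proposition \ref{prop-abelian} also gives $\log|Z(Q)|\le C\sqrt R$. This proves the first assertion.

For the second, choose $Y\le P$ minimal subject to $\log[Y:Y']=\ab(P)$. By a theorem of Thompson \cite{Tho} (see \cite[Theorem 2.1]{ES}), a finite group whose abelianization is larger than that of every proper subgroup is nilpotent of class at most $2$. Hence $\ab(P)\le\log|Y|\le C\sqrt R$.
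\end{proof}

The next lemma is pure group theory. Its construction of a large solvable subgroup is standard; compare Pyber \cite{Pyb}.

\begin{lemma}\label{lem-linear}
Let $n\ge2$. Suppose that a finite group $X$ has a faithful complex representation whose irreducible constituents have dimension at most $n$. Then
\[
\log|X|\le C(\log n)^2\ab(X),
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
A solvable subgroup of $GL_n(\mathbb C)$ has derived length at most $C\log n$ \cite{New}. A solvable subgroup $S\le X$ embeds in a product of such groups, so the same bound holds for $S$. Its derived series gives
\begin{equation}\label{eq-solv}
\log|S|\le C\log n\cdot\ab(X).
\end{equation}

For a simple group $Y$, let $\sigma(Y)$ be the largest order of a Sylow subgroup of $Y$. We claim that every finite group $X$ has a solvable subgroup of order at least $\prod_Y\sigma(Y)$, the product being over its composition factors with multiplicity.

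We use induction on $|X|$. Let $N\cong Y^k$ be a minimal normal subgroup, and let $S/N$ be the solvable subgroup of $X/N$ given by induction. Let $Q$ be a Sylow subgroup of $N$ of order $\sigma(Y)^k$. By the Frattini argument, the normalizer of $Q$ in $S$ maps onto $S/N$. Let $U$ be a minimal subgroup of this normalizer that still maps onto $S/N$. By minimality, $U\cap N$ lies in the Frattini subgroup of $U$, which is nilpotent. So $UQ$ is solvable, and its order is at least $|S/N|\,|Q|$. This proves the claim.

By the claim and \eqref{eq-solv}, it suffices to show that
\[
\log|Y|\le C\log n\cdot\log\sigma(Y)
\]
for each composition factor $Y$ of $X$. We use the classification of finite simple groups. Cyclic groups and finitely many exceptions are covered by the constant. A group of Lie type satisfies $|Y|\le\sigma(Y)^3$, as one sees from the Sylow subgroup in the defining characteristic.

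Finally, let $Y$ be alternating of degree $k\ge5$. Its Sylow $2$-subgroup has order at least $2^{k/4}$, so $\log|Y|\le4\log k\cdot\log\sigma(Y)$. This subgroup contains a copy of a Sylow $2$-subgroup of $S_{k-2}$, so its derived length is at least $\lfloor\log(k-2)\rfloor$. It is also a quotient of a $2$-subgroup of $X$, so its derived length is at most $C\log n$. Hence $\log k\le C\log n$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Suppose first that $d$ is bi-invariant. Both $\chi_\rho(g)$ and $\chi_\rho(gz)$ are linear combinations of the entries of $\rho(g)$. If $\rho$ is an MDS frequency with $\dim\rho<t$, then both are constant on $G_t$.

So the sum of the trivial representation and the MDS frequencies of dimension at least $t$ carries the metric on $G_t$. By \eqref{eq-freq}, its dimension is at most $1+r/t$. If $t>r$, then $G_t$ is trivial by faithfulness. Otherwise Proposition \ref{prop-class2} applies with $R\le2r/t$. In either case,
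\[
\ab(G_t)\le C\sqrt{r/t}.
\]
The quotient $G_t/G_{2t}$ acts faithfully on the sum of the MDS frequencies of dimension less than $2t$. By Lemma \ref{lem-linear},
\[
\log[G_t:G_{2t}]\le C\sqrt{r/t}\,\log^2(2t).
\]
Apply this at $t,2t,4t,\dots$ and add. Since $\log(2^{i+1}t)\le(i+1)\log(2t)$ and $\sum_i(i+1)^22^{-i/2}$ converges, part ii follows. Part i is the case $t=1$.

Now let $d$ be only left-invariant. The row space of $\D\circ\D$ is spanned by the left translates $(x\cdot T)(g)=T(x^{-1}g)$. It is a representation of $G$ that contains the constants, and it has dimension $r+1$ by \eqref{eq-rank}. Its dual carries the metric, because
\[
T(g)=(g^{-1}\cdot T)(e),\qquad T_z(g)=(g^{-1}\cdot T)(z).
\]
Sabatini \cite[Theorem 1]{Sab} proved that every finite group $G$ of order at least $3$ has a nilpotent subgroup of class at most $2$ and order at least $|G|^{c_0/\log\log|G|}$, with $c_0>0$ absolute. Applying Proposition \ref{prop-class2} to this subgroup gives part iii.
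\end{proof}

\section{Examples}
\label{sect-examples}

We now test the theorem against the Hamming distances studied in \cite{BK}, and check its hypotheses.

\begin{example}
Let $F$ be any group of order $q\ge2$, and give $G=F^k$ the Hamming distance. This is a bi-invariant word metric. Its square is a sum of functions of at most two coordinates, so
\[
r\le k(q-1)+\binom k2(q-1)^2 .
\]
For fixed $F$ this is $O(\log^2|G|)$. So the order of growth in Theorem \ref{thm-main}.i is attained by the powers of every nontrivial finite group, abelian or not.
\end{example}

\begin{example}
The Hamming distance on $S_n$ has MDS rank $(\frac12+o(1))n^4$ \cite{BK}. A direct argument shows that this is within a factor $2+o(1)$ of the minimum over integer-valued bi-invariant metrics on $S_n$.

For $n\ge9$, the only irreducible representations of dimension less than $n(n-3)/2$ are the trivial and standard representations and their sign twists \cite{Ras}. If no other frequency occurs, then on even permutations $T=a+b\cdot\#\{\text{fixed points}\}$. Even permutations with $0$, $1$, $2$ and $3$ fixed points give four squares in arithmetic progression. By the theorem of Fermat and Euler such a progression is constant, so $b=0$. Then $T$ vanishes on all even permutations, which is impossible. Hence $r\ge n^2(n-3)^2/4$.
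\end{example}

\begin{example}
Identify $C_2^k$ with the vertices of a rectangular box in $\mathbb R^k$. The Euclidean distance is bi-invariant and has MDS rank $k$. For the unit cube the smallest distance is $1$, so Theorem \ref{thm-main} fails without integrality.

The same example bears on the dependence on $\delta$. A constant independent of $\delta$ would imply that, for large $k$, no box has all its edges and diagonals of integer length. Our argument does not prove this.
\end{example}

\section{Conclusion}
\label{sect-conclusion}

We have shown that the compression achieved by MDS on binary data is the best possible, up to a constant factor, among all finite groups and all integer-valued bi-invariant metrics with a given smallest distance. The quadratic rate comes from the squaring of distances in MDS. Squaring produces products of frequencies, and when the distances are integers these products cannot cancel enough to change the order of the rank.

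Three questions remain. We have not found the best constant, and it may be that $r\ge(\frac12-o(1))\log^2|G|$ for all word metrics, matching $C_2^k$. We do not know whether the factor $(\log\log|G|)^2$ in the left-invariant case is needed. Finally, the theorem concerns exact reconstruction, and it would be useful to know how much error a version of it can tolerate.

\end{document}
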